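# On the Cost of Causality in Multiple User Channels with State Information at the Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*— Consider a finite memoryless channel whose i.i.d. state $S$ is known to all transmitters but not to the destinations. With one user, learning the state causally instead of noncausally is known to cost at most $\log(H(S)+1)+4$ bits, and a lookahead of $\ell$ symbols reduces the cost to $O((\log \ell)/\ell)$, uniformly over channels. We show that both facts fail for multiple user channels. For physically degraded relay channels, and for two-user multiple access channels, the worst-case loss of total rate is exactly $H(S)$, for every state distribution and every fixed finite lookahead. The worst case is a supremum over channels, whose alphabets grow with the lookahead and the accuracy. For two-receiver degraded broadcast channels the cost of causality is at most $H(S)/4+3\log(H(S)+1)+12$. It can reach $H(S)/100-2$ when the state is uniform on $q^2$ letters, $q$ a prime power.

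## I. INTRODUCTION

A single transmitter that observes the channel state causally can achieve

$$C_0=\max_{p(u),\,x=f(u,s)} I(U;Y),$$

by a theorem of Shannon [1]. If it knows the whole state sequence in advance, the capacity is that of Gel'fand and Pinsker [2],

$$C_\infty=\max_{p(u|s),\,x=f(u,s)} I(U;Y)-I(U;S).$$

Sigurjónsson and Kim [3] carried the first formula over to degraded broadcast channels (see also Steinberg [4]) and to physically degraded relay channels, and gave bounds for multiple access channels. They closed by asking about the cost of causality. We study how large this cost can be in each of their three models.

Throughout, alphabets are finite, logarithms are binary, and the error criterion is average error. The state is i.i.d. on an alphabet $\mathcal S$ of size $N$, with $H(S)>0$. A code of length $n$ has *lookahead* $\ell$ if each transmitter may use the states up to time $\min(i+\ell,n)$ when it chooses its $i$th input. Thus $\ell=0$ is the causal case and $\ell=\infty$ the noncausal one. Let $\mathcal C_\ell$ be the capacity region, and define

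$$D_\ell=\max_{R\in\mathcal C_\infty}\ \min_{R'\in\mathcal C_\ell}\|R-R'\|_1 .$$

This is the total rate lost by limiting the lookahead to $\ell$. All distances between rates below are in this norm.

Two upper bounds on the cost are known. Jafar [5] proved $D_0\le H(S)$ for one user, with analogous bounds for several multiple user channels. His argument is that causality costs nothing once the receivers know the state. Lapidoth, Ni and Wang [6] recently established that principle for all networks in which no node both sends and receives.

For one user there is a much stronger bound. The strong functional representation lemma of Li and El Gamal [7, Theorem 1] states that for finite $(U,S)$ there is a finite $V$, independent of $S$, such that

$$U=g(V,S),\qquad H(U|V)-I(U;S)=I(V;S|U)\le\log(I(U;S)+1)+4. \tag{1}$$

For any $Y$ we also have

$$I(V;Y)\ge I(U;Y)-H(U|V). \tag{2}$$

Put $\lambda_r=\log(rH(S)+1)+4$ and $\lambda=\lambda_1$. Applying (1) and (2) to blocks of $\ell+1$ symbols, as in [7, Section V], gives

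$$D_\ell\le\lambda_{\ell+1}/(\ell+1)$$

for every single-user channel.

One might expect the same behavior in the models of [3], whose standard noncausal codes use Gel'fand–Pinsker binning. We obtain the following instead.

| Class of channels | Supremum of $D_\ell$ over the class |
|---|---|
| Degraded broadcast, $\ell=0$ | at most $H(S)/4+3\lambda$; at least $H(S)/100-2$ if $S$ is uniform on $q^2$ letters, $q$ a prime power |
| Physically degraded relay, any finite $\ell$ | exactly $H(S)$ |
| Multiple access, any finite $\ell$ | exactly $H(S)$ |

For example, let the state be a fair bit. A lookahead of $10^6$ brings every single-user channel within $3\times10^{-5}$ bits of its noncausal capacity. With the same state and lookahead, some deterministic multiple access channel still loses more than $0.999$ bits.

Section II treats broadcast channels, Section III relay channels, and Section IV multiple access channels. We use Fano's inequality, the ordinary functional representation lemma and other standard tools as in [8].

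## II. DEGRADED BROADCAST CHANNELS

*Definition 1:* A degraded broadcast channel with state has input $X$, outputs $Y_1,Y_2$, and law $p(y_1|x,s)\,p(y_2|y_1)$. Receiver $j$ wants a private message $W_j$ of rate $R_j$.

By [4] and [3, Theorem 1], $\mathcal C_0$ consists of the pairs satisfying

$$R_1\le I(U_1;Y_1|U_2),\qquad R_2\le I(U_2;Y_2) \tag{3}$$

for some $(U_1,U_2)$ independent of $S$ and $X=f(U_1,U_2,S)$.

*Theorem 1:*

(a) Let $q$ be a prime power and $S$ uniform on $q^2$ letters. There is a degraded broadcast channel for which some pair in $\mathcal C_1$ lies at distance at least $H(S)/100-2$ from $\mathcal C_0$.

(b) Every degraded broadcast channel, with any state distribution, has $D_0\le H(S)/4+3\lambda$.

Part (a) needs two lemmas. The first is a standard universal hashing bound.

*Lemma 1:* Let $m,Z$ be random elements of a finite field $\mathbb F$ and let $\Theta$ be a finite random variable. Let $\alpha$ be uniform on $\mathbb F\setminus\{0\}$ and independent of $(m,Z,\Theta)$. Then

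$$H(m+\alpha Z\,|\,\alpha,\Theta)\ge H(Z|\Theta)-1 .$$

*Proof:* Fix $\Theta$ and write $m$ as a function of $Z$ and an independent variable. Conditioning on that variable can only lower the left side, so we may assume $m=\varphi(Z)$. Two distinct values of $z$ give the same $\varphi(z)+\alpha z$ for at most one $\alpha$. The list of values of $z$ consistent with $(\alpha,m+\alpha Z)$ therefore has expected size at most $2$. Hence $H(Z|\alpha,m+\alpha Z)\le1$, which gives the claim. ∎

The second is an entropy form of the fact that two points determine a line.

*Lemma 2:* Let $P$ be a random point of the plane $\mathbb F_q^2$ and $L$ a random line through $P$. Then

$$2H(P|L)+H(L|P)-H(P)\le\log q+2 .$$

*Proof:* Let $P'$ be a conditionally independent copy of $P$ given $L$, and put $\pi=\Pr(P'\ne P)$. A line has $q$ points and a point lies on $q+1$ lines, so

$$\begin{aligned}
H(P|L)&=H(P'|L,P)\le 1+\pi\log q,\\
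H(P|L)+H(L|P)&=H(P',L|P)\le H(P)+(1-\pi)\log(q+1).
\end{aligned}$$

Add the two inequalities. ∎

*Proof of Theorem 1(a):* Put $u=\log q$ and identify $\mathcal S$ with $\mathbb F_q^2$, so that $H(S)=2u$. Let $\mathbb F$ be a field with $Q=q^3$ elements. Label the points injectively by elements of $\mathbb F$, and do the same for the lines.

*Channel.* The input is $X=(P,m_1,m_2,m_3)\in\mathbb F_q^2\times\mathbb F^3$. Let $L$ be the line through $S$ and $P$, taken horizontal if $P=S$. The channel draws $\omega=(J,\alpha_1,\alpha_2,\alpha_3)$ with independent components. The $\alpha_k$ are uniform on $\mathbb F\setminus\{0\}$, and $J$ selects

$$Z=S,\ P,\ L\quad\text{with probabilities}\quad \tfrac25,\ \tfrac25,\ \tfrac15 .$$

The outputs are

$$\begin{aligned}
Y_2&=(J,\ \alpha_2,\ \alpha_3,\ m_2+\alpha_2Z,\ m_3+\alpha_3Z),\\
Y_1&=(Y_2,\ P,\ \alpha_1,\ m_1+\alpha_1S).
\end{aligned}$$

*Encoding with lookahead one.* Group the channel uses in pairs, and within a pair send $P_1=S_2$ and $P_2=S_1$. Both uses then have the same line. Apply (3) to the paired channel, with $U_1$ the two symbols $m_1$ and $U_2$ the four symbols $m_2,m_3$, all independent and uniform.

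Receiver 1 reads both states from $P_1,P_2$, so it recovers $U_1$. The rates per channel use are therefore

$$R_1=\log Q,\qquad R_2=2\log Q-\tfrac12H(Z_1,Z_2|J_1,J_2).$$

There are four cases for $(Z_1,Z_2)$.

| Content of $(Z_1,Z_2)$ | Probability | Entropy at most |
|---|---|---|
| both states | $8/25$ | $4u$ |
| one state, twice | $8/25$ | $2u$ |
| one state and the line | $8/25$ | $3u+1$ |
| the line, twice | $1/25$ | $2u+1$ |

Thus $\mathcal C_1$ contains a pair with

$$R_1+2R_2\ge5\log Q-\tfrac{74}{25}u-\tfrac9{25}. \tag{4}$$

*Converse for causal codes.* Take any distribution allowed in (3). Lemma 1, applied to $m_1+\alpha_1S$, gives $H(Y_1|U_1,U_2,\omega)\ge2u-1$. Hence

$$\begin{aligned}
R_2&\le2\log Q-H(Y_2|U_2,\omega),\\
R_1&\le H(Y_2|U_2,\omega)+H(P|Y_2,U_2)+\log Q-2u+1 .
\end{aligned}$$

Apply Lemma 1 to $m_2+\alpha_2Z$, and then to $m_3+\alpha_3Z$ with the former included in $\Theta$. This gives

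$$H(Y_2|U_2,\omega)\ge H(Z|J,U_2)+H(Z|Y_2,U_2)-2 .$$

We also have $H(P|Y_2,U_2)\le H(Z|Y_2,U_2)+H(P|Z,J,U_2)$. Therefore

$$R_1+2R_2\le5\log Q-2u+3+H(P|Z,J,U_2)-H(Z|J,U_2).$$

Fix a value of $U_2$. The state is still uniform, so $\Phi=H(P|Z,J)-H(Z|J)$ satisfies

$$\begin{aligned}
5\Phi&=2H(P|S)+H(P|L)-4u-2H(P)-H(L)\\
&=2H(S|P)-8u+2H(P|L)-H(L|P)-H(P)\\
&\le-6u+2H(P|L)+H(L|P)-H(P)\\
&\le-5u+2 .
\end{aligned}$$

The third line uses $H(S|P)\le H(L|P)+u$, and the fourth uses Lemma 2. Every pair in $\mathcal C_0$ thus obeys

$$R_1+2R_2\le5\log Q-3u+\tfrac{17}5. \tag{5}$$

The right side of (4) exceeds that of (5) by at least $u/25-4$. The distance is at least half of this, namely $H(S)/100-2$. ∎

For part (b), append $Y_2$ to $Y_1$, which changes none of the regions. Then $Y_2$ is a function of $Y_1$.

We will use one elementary observation. If some $R'\in\mathcal C_0$ satisfies

$$R_2'\ge R_2-D,\qquad R_1'+R_2'\ge R_1+R_2-D, \tag{6}$$

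with $D\ge0$, then $R$ is within distance $D$ of $\mathcal C_0$. Indeed, receiver 1 can decode whatever receiver 2 can, so any excess of $R_2'$ over $R_2$ may be moved to $R_1'$. We then discard any excess of $R_1'$ over $R_1$.

*Lemma 3:* Let $U\to(X,S)\to(Y_1,Y_2)$ be a Markov chain with $U$ finite, and let $K$ be a function of $U$. Put

$$a=I(K;Y_2)-I(K;S),\qquad \sigma=I(U;Y_1)-I(U;S)-I(K;Y_1|Y_2).$$

Then $\mathcal C_0$ contains a pair with $R_2\ge a-\lambda$ and $R_1+R_2\ge\sigma-3\lambda$.

*Proof:* Use (1) to write $K$ as a function of $(V_2,S)$. Use it again, for each value of $K$, to write $U$ as a function of $(V_1,K,S)$. Finally write $X$ as a function of $(V_0,U,S)$. We may take $V_0,V_1,V_2,S$ independent. By (1) and the concavity of the logarithm,

$$H(K|V_2)\le I(K;S)+\lambda,\quad H(U|K,V_1)\le I(U;S|K)+\lambda,\quad I(V_2;S|K)\le\lambda .$$

Take $U_1=(V_0,V_1)$ and $U_2=V_2$, with equality in (3). By (2), $R_2\ge a-\lambda$. Moreover,

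$$R_1+R_2\ge I(V_1,V_2;Y_1)-I(V_2;Y_1|Y_2).$$

By (2), the first term is at least $I(U;Y_1)-I(U;S)-2\lambda$. Since $V_2\to(K,S)\to Y_1$ is a Markov chain, the second satisfies

$$I(V_2;Y_1|Y_2)\le I(K;Y_1|Y_2)+I(V_2;Y_1|K)\le I(K;Y_1|Y_2)+\lambda .$$

This proves the lemma. ∎

*Proof of Theorem 1(b):* Given a noncausal code of length $n$, define

$$U_i=(W_1,W_2,Y_1^{i-1},S_{i+1}^n),\quad K_i=(W_2,Y_2^{i-1},S_{i+1}^n),\quad K_i'=(W_2,Y_2^{i-1}).$$

Let $a_i,\sigma_i$ be the quantities of Lemma 3 for $(K_i,U_i)$, and $a_i',\sigma_i'$ those for $(K_i',U_i)$. Put

$$I_2=I(W_2;Y_2^n),\quad I_1=I(W_1;Y_1^n|W_2),\quad n\iota=I(W_2,Y_2^n;S^n).$$

For any $W$ and $Y^n$, the Csiszár sum identity reads

$$\sum_i\big[H(S_i|W,Y^{i-1},S_{i+1}^n)-H(Y_i|W,Y^{i-1},S_{i+1}^n)\big]=H(S^n|W)-H(Y^n|W).$$

Applied to $(W_2,Y_2^n)$, it gives

$$\sum_ia_i=\sum_iH(Y_{2i})-H(Y_2^n|W_2)\ge I_2 .$$

Since the states are independent, $\sum_iI(K_i';S_i)\le n\iota$. The chain rule then gives $\sum_ia_i'\ge I_2-n\iota$.

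Applied to $((W_1,W_2),Y_1^n)$, the identity gives

$$\sum_i\sigma_i=\sum_iH(Y_{2i})+\sum_iH(Y_{1i}|K_i,Y_{2i})-H(Y_1^n|W_1,W_2),$$

and the same formula holds with primes. The middle sums satisfy

$$\begin{aligned}
\sum_iH(Y_{1i}|K_i',Y_{2i})&\ge H(Y_1^n|W_2,Y_2^n),\\
\sum_iH(Y_{1i}|K_i,Y_{2i})&\ge H(Y_1^n|W_2,Y_2^n,S^n)\\
&\ge H(Y_1^n|W_2,Y_2^n)-n(H(S)-\iota).
\end{aligned}$$

Hence $\sum_i\sigma_i'\ge I_1+I_2$ and $\sum_i\sigma_i\ge I_1+I_2-n(H(S)-\iota)$.

Time-share the pairs given by Lemma 3, uniformly over $i$, giving total weight $\iota/H(S)$ to the unprimed ones. By Fano's inequality, the resulting pair satisfies (6) with

$$D=\frac{\iota\,(H(S)-\iota)}{H(S)}+3\lambda+o(1)\le\frac{H(S)}4+3\lambda+o(1).$$

Letting $n\to\infty$ completes the proof. ∎

Steinberg's noncausal inner bound [4] consists of the pairs with

$$R_2\le I(K;Y_2)-I(K;S),\qquad R_1\le I(U;Y_1|K)-I(U;S|K),$$

where we may include $K$ in $U$. These two bounds add up to $\sigma$. By Lemma 3 and (6), the whole inner bound lies within $3\lambda$ of $\mathcal C_0$. On the channel of part (a), one symbol of lookahead therefore achieves a pair at distance at least $H(S)/100-3\lambda-2$ from that inner bound.

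## III. PHYSICALLY DEGRADED RELAY CHANNELS

*Definition 2:* A physically degraded relay channel with state has source input $X$, relay input $X_1$, relay output $Y_1$, destination output $Y$, and law $p(y_1|x,x_1,s)\,p(y|y_1,x_1,s)$. With lookahead $\ell$, the inputs have the form $X_i(W,S^{i+\ell})$ and $X_{1i}(Y_1^{i-1},S^{i+\ell})$. The capacity is denoted by $C_\ell$.

By [3, Theorem 2],

$$C_0=\max\min\{I(U,U_1;Y),\ I(U;Y_1|U_1,S)\}, \tag{7}$$

where $(U,U_1)$ is independent of $S$, $X=f(U,S)$ and $X_1=f_1(U_1,S)$.

*Theorem 2:* For every state distribution and every finite $\ell$, the supremum of $C_\infty-C_\ell$ over physically degraded relay channels equals $H(S)$.

*Proof:* We begin with a channel that comes close to this value. In its noncausal code, the source tells the relay in advance what to send. This idea was used by Zaidi, Shamai, Piantanida and Vandendorpe [9] for a relay that does not know the state. Here it helps even though the relay does know it.

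*Channel.* Fix integers $B$ and $d$, and write $[B]=\{1,\dots,B\}$. The source input is $X=(T,V)$, where $T:\mathcal S\to[B]$ is a *table* and $V\in[B]^d$ is a *packet*. The relay input is $X_1\in[B]$.

The relay always observes $T$. It observes $V$ when an independent $\mathrm{Bernoulli}(1/d)$ variable $E$ equals $1$, and an erasure otherwise. The destination observes

$$Y=\begin{cases}T&\text{if }T(S)=X_1,\\ e&\text{otherwise.}\end{cases}$$

Since $Y$ is a function of $(Y_1,X_1,S)$, the channel is physically degraded.

*Noncausal encoding and decoding.* Use blocks of length $n$. In each block after the first, the message specifies $\lfloor(1-\delta)n\rfloor$ arbitrary tables, which the source sends uncoded. During the preceding block, the source sends the corresponding entries $T_i(S_i)$ over the packet link. That link is an erasure channel of capacity $\log B$, so the relay decodes the entries reliably. It transmits them, and the destination reads the tables. Letting $n$ grow, then the number of blocks, and then $\delta\to0$, we obtain

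$$C_\infty\ge N\log B. \tag{8}$$

*Converse for lookahead $\ell$.* If $C_\ell\le N\log B-H(S)$, there is nothing to prove. Otherwise take a reliable sequence of codes of rate $R\ge N\log B-H(S)$. By Fano's inequality, $nR\le I(W;Y^n)+n\epsilon_n$ with $\epsilon_n\to0$, and we may assume $\epsilon_n\le1$. We will show that the output and the message together reveal almost all of the state sequence. Constants in $O(\cdot)$ depend only on $N$ and $\ell$.

First, erasures at the destination are rare. With $\pi=\frac1n\sum_i\Pr(Y_i=e)$, we have

$$\tfrac1nH(Y^n)\le1+(1-\pi)N\log B,$$

so $\pi=O(1/\log B)$.

Second, the relay can rarely anticipate two entries of a table. Let $\mathcal L_i$ be the set of values that $X_{1i}$ takes when $(Y_1^{i-1},S^{i-1})$ is held fixed and $S_i,\dots,S_{i+\ell}$ vary. It is a function of $(Y_1^{i-1},S^{i-1})$ and has at most $N^{\ell+1}$ elements. Put

$$\mathcal A_i=\{s\in\mathcal S:T_i(s)\in\mathcal L_i\}.$$

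If $Y_i\ne e$, then $S_i\in\mathcal A_i$. Describing first $\mathcal A_i$ and then the entries of $T_i$ shows that

$$H(T_i|\mathcal L_i)\le N+N(\ell+1)\log N+(N-\mathbb E|\mathcal A_i|)\log B .$$

The sequence $Y^n$ is a function of $(Y_1^n,S^n)$, and $W$ is independent of $(S^n,E^n)$. Given $E_i$, the packet link carries at most $\log B$ bits on average. Hence

$$I(W;Y^n)\le H(Y_1^n|S^n,E^n)\le\sum_i\big[H(T_i|\mathcal L_i)+\log B\big].$$

It follows that $\frac1n\sum_i\mathbb E|\mathcal A_i|\le1+O(1/\log B)$. On the other hand,

$$\mathbb E|\mathcal A_i|\ge1-\Pr(Y_i=e)+\Pr(|\mathcal A_i|\ge2).$$

Therefore

$$\frac1n\sum_i\Pr(|\mathcal A_i|\ge2)=O(1/\log B). \tag{9}$$

Third, we estimate $S_i$ from $(W,S^{i-1},E^n,Y^n)$. These variables determine $Y_{1j}$ for all $j<i-\ell$. Suppose that no packet arrives at times $i-\ell,\dots,i-1$, and that none of $Y_{i-\ell},\dots,Y_i$ is erased. Then they also determine the rest of $Y_1^{i-1}$ and the table $T_i$, hence $\mathcal L_i$ and $\mathcal A_i$. If in addition $|\mathcal A_i|\le1$, then $\mathcal A_i=\{S_i\}$.

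By (9), the error probability of this estimate, averaged over $i$, is

$$\eta\le\ell/d+(\ell+1)\pi+O(1/\log B)=\ell/d+O(1/\log B).$$

With $h_2$ the binary entropy, Fano's inequality gives

$$\begin{aligned}
H(Y^n|W)&\ge I(S^n;Y^n|W,E^n)\\
&=nH(S)-\sum_iH(S_i|W,S^{i-1},E^n,Y^n)\\
&\ge n\big[H(S)-h_2(\eta)-\eta\log N\big].
\end{aligned}$$

Consequently

$$R\le\log(B^N+1)-H(S)+h_2(\eta)+\eta\log N+\epsilon_n .$$

Comparing with (8), we see that $C_\infty-C_\ell\ge H(S)-o(1)$ as $d,B\to\infty$.

*No channel loses more.* We follow Jafar's argument [5]. Conditioning the cut-set bound on $S^n$ and using degradedness gives

$$C_\infty\le\max_{p(x,x_1|s)}\min\{I(X,X_1;Y|S),\ I(X;Y_1|X_1,S)\}.$$

For a maximizing law, write $X_1=f_1(U_1,S)$ and $X=f'(U',X_1,S)$ with $U',U_1,S$ independent, and let $U=(U',U_1)$. Then

$$I(U;Y_1|U_1,S)=I(X;Y_1|X_1,S),\qquad I(U,U_1;Y)\ge I(X,X_1;Y|S)-H(S).$$

By (7), $C_\ell\ge C_0\ge C_\infty-H(S)$. ∎

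## IV. MULTIPLE ACCESS CHANNELS

*Definition 3:* A multiple access channel with state has law $p(y|x_1,x_2,s)$. With lookahead $\ell$, transmitter $j$ sends $X_{ji}(W_j,S^{i+\ell})$, where $W_1$ and $W_2$ are independent. The sum capacity is denoted by $C_\ell^\Sigma$.

Shannon strategies achieve the pairs with

$$R_1\le I(U_1;Y|U_2),\quad R_2\le I(U_2;Y|U_1),\quad R_1+R_2\le I(U_1,U_2;Y), \tag{10}$$

where $U_1,U_2,S$ are independent and $X_j=f_j(U_j,S)$ [3, Theorem 3]. Lapidoth and Steinberg [10] showed that the transmitters can do better by cooperating through the past states. Our converse must therefore work with arbitrary codes.

*Theorem 3:* For every state distribution and every finite $\ell$, the supremum of $D_\ell$ over multiple access channels equals $H(S)$. Moreover, for every $\epsilon>0$ there is a deterministic channel on which a zero-error noncausal code, using the state only at transmitter 1, has sum rate at least

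$$C_\ell^\Sigma+H(S)-\epsilon .$$

The channel will add a hash of both inputs to the output. We need a hash whose change, when one input is altered, cannot be predicted by the first transmitter. This is a version of the non-malleable two-source extractors of Cheraghchi and Guruswami [11]. We prove the form that we use.

*Lemma 4:* Let $\mathcal A,\mathcal G$ be finite sets, and let $M,k$ be positive integers with

$$k>M^2\ln(|\mathcal A||\mathcal G|M),\qquad|\mathcal A|\ge2k,\qquad|\mathcal G|\ge k .$$

Put $\delta=1/(3k^2M)$. There is a function $h:\mathcal A\times\mathcal G\to\mathbb Z_M$ with the following property.

Let $(A,\tilde A,Z)\in\mathcal A^2\times\mathbb Z_M$ be independent of $(G,\tilde G)\in\mathcal G^2$. Call an element of $\mathcal A$ *light* if each of $A,\tilde A$ equals it with probability at most $\delta$. Call an element of $\mathcal G$ light if $G$ equals it with probability at most $\delta$. Then

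$$\Pr\big(A\ne\tilde A;\ A,\tilde A,G\text{ are light};\ h(A,G)-h(\tilde A,\tilde G)=Z\big)\le3/M. \tag{11}$$

*Proof:* Choose the values of $h$ independently and uniformly. Consider $k$ triples $(A_u,\tilde A_u,z_u)$ whose $2k$ entries in $\mathcal A$ are distinct, and $k$ pairs $(G_v,\tilde G_v)$ with distinct $G_v$. Count the $(u,v)$ for which

$$h(A_u,G_v)-h(\tilde A_u,\tilde G_v)=z_u .$$

Given the rows $h(\tilde A_u,\cdot)$, this count is binomial with parameters $k^2$ and $1/M$. By Hoeffding's inequality, it exceeds $2k^2/M$ with probability at most $\exp(-2k^2/M^2)$. There are at most $(|\mathcal A||\mathcal G|M)^{2k}$ configurations. By the choice of $k$, some $h$ has count at most $2k^2/M$ for all of them. The same bound holds for configurations with fewer triples or pairs, since these can be extended.

Fix this $h$. Draw $k$ independent copies of $(A,\tilde A,Z)$ and, independently, $k$ independent copies of $(G,\tilde G)$. The probability in (11) is the expected fraction of the $k^2$ combinations for which the event occurs.

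Keep the triples with $A_u\ne\tilde A_u$, both light, and the pairs with $G_v$ light. Only these contribute. They violate the distinctness conditions with probability at most $5\binom k2\delta\le1/M$. When they do not, the fraction is at most $2/M$. This proves (11). ∎

*Proof of Theorem 3:* We choose integers $r>\ell$, $M$, $d$ and $B$ in this order, each large in terms of the preceding ones.

*Channel.* Let $\mathcal G$ be the family of $d$-element subsets of $[B]$. Let $\mathcal A$ be the family of labelled $d$-element subsets, that is, of maps from such a subset to $\mathcal S$. For large $B$, Lemma 4 gives a function $h$ with $k=O(\log B)$, where $r,M,d$ are held fixed.

The inputs are

$$X_1=(A,a,m),\qquad X_2=(G,g),$$

where $A\in\mathcal A$, $a$ is in the domain of $A$, $m\in\mathbb Z_M$, $G\in\mathcal G$ and $g\in G$. The output is

$$Y=\begin{cases}\big(a,\ g,\ m+h(A,G)\big)&\text{if }A(a)=S,\\ e&\text{otherwise.}\end{cases}$$

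*Noncausal encoding.* Use $d$ transmissions. Message 1 consists of a sequence $a_1,\dots,a_d$ of distinct elements of $[B]$ and symbols $m_2,\dots,m_d\in\mathbb Z_M$. Set $m_1=0$. Message 2 is a sequence $g_1,\dots,g_d$ of distinct elements of $[B]$.

Transmitter 1 defines $A$ by $A(a_i)=S_i$ for all $i$, and sends $(A,a_i,m_i)$ at time $i$. Transmitter 2 sends $(G,g_i)$, where $G=\{g_1,\dots,g_d\}$.

*Decoding.* Nothing is erased. The first output reveals $h(A,G)$, and the receiver subtracts it from the others. The code makes no errors, and its sum rate is at least

$$2\log(B-d)+(1-1/d)\log M. \tag{12}$$

*Converse for lookahead $\ell$.* Write $W=(W_1,W_2)$. As in Section III, it suffices to consider a reliable sequence of codes of sum rate

$$R\ge\log(B^2M)-H(S),$$

with $nR\le I(W;Y^n)+n\epsilon_n$ and $\epsilon_n\le1$. By padding, we may assume that $r$ divides $n$.

Divide time into blocks of length $r$. Call the first $\ell$ states of each block its *guard states*, and let $\Sigma_t$ be the other $r-\ell$ states of block $t$. Let $Q_t$ consist of the guard states of all blocks, together with $\Sigma_1,\dots,\Sigma_{t-1}$. Then $W_1,W_2,Q_t,\Sigma_t$ are independent, and the inputs of transmitter $j$ in block $t$ are functions of $(W_j,Q_t,\Sigma_t)$.

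Let $\mathbf Y_t$ be the outputs of block $t$. Those of earlier blocks are functions of $(W,Q_t)$, so

$$H(Y^n|W)\ge\sum_tH(\mathbf Y_t|W,Q_t)=\sum_t\big[(r-\ell)H(S)-H(\Sigma_t|\mathbf Y_t,W,Q_t)\big]. \tag{13}$$

We first show that the transmitters can rarely afford predictable inputs. Fix $t$ and a value of $Q_t$. Call $A\in\mathcal A$ *heavy* if, for some time in the block and some value of $\Sigma_t$, transmitter 1 uses $A$ with probability greater than $\delta$ over its message. Define heavy elements of $\mathcal G$ in the same way.

There are at most $rN^r/\delta$ heavy elements of each kind. Those of either kind cover at most

$$\Lambda=drN^r/\delta=O(\log^2B)$$

points of $[B]$.

Call time $i$ *bad* if $Y_i=e$, or if $A_i$ or $G_i$ is heavy. At a bad time in block $t$, the output lies in a set determined by $Q_t$ of size at most $2\Lambda BM+1\le3\Lambda BM$. Hence

$$H(Y_i|Q_t)\le1+\log(B^2M)-\Pr(i\text{ is bad})\log\frac B{3\Lambda}.$$

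Now $I(W;Y^n)\le I(W;Y^n|S^n)\le\sum_iH(Y_i|S^n)$, and each $Q_t$ is a function of $S^n$. For $B>3\Lambda$, the average probability $\pi$ of a bad time therefore satisfies

$$\pi\le\frac{H(S)+2}{\log(B/(3\Lambda))}, \tag{14}$$

which tends to $0$ as $B\to\infty$.

We next show that a block without bad times usually reveals its states. Fix $Q_t$ and two distinct values $\sigma,\tilde\sigma$ of $\Sigma_t$. Say that they *collide* for the messages $W$ if neither produces a bad time in the block and both produce the same $\mathbf Y_t$.

Choose a time $i$ at which $\sigma_i\ne\tilde\sigma_i$. Let $(A,a,m)$ and $(G,g)$ be the inputs at that time under $\sigma$, and mark those under $\tilde\sigma$ with tildes. A collision forces $a=\tilde a$ and

$$A(a)=\sigma_i\ne\tilde\sigma_i=\tilde A(a),$$

so $A\ne\tilde A$. It also forces

$$h(A,G)-h(\tilde A,\tilde G)=\tilde m-m .$$

The triple $(A,\tilde A,\tilde m-m)$ is a function of $W_1$, and $(G,\tilde G)$ is a function of $W_2$. Elements that are not heavy are light in the sense of Lemma 4. By (11), $\sigma$ and $\tilde\sigma$ collide with probability at most $3/M$.

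Given $(\mathbf Y_t,W,Q_t)$, estimate $\Sigma_t$ by any value that produces $\mathbf Y_t$ without a bad time, if one exists. This fails only if the block has a bad time or $\Sigma_t$ collides with another value. The error probability, averaged over blocks, is thus at most $r\pi+3N^r/M$. Fano's inequality and (13) now give

$$R\le\log(B^2M+1)-\Big(1-\frac\ell r\Big)H(S)+\frac1r+\Big(r\pi+\frac{3N^r}M\Big)\log N+\epsilon_n .$$

By (14), the rate in (12) exceeds $C_\ell^\Sigma$ by at least

$$H(S)-\frac{\ell H(S)+1}r-\frac{3N^r\log N}M-\frac{\log M}d-o(1)$$

as $B\to\infty$. Choosing $r$, $M$, $d$ and $B$ in turn makes this at least $H(S)-\epsilon$. In particular $D_\ell\ge H(S)-\epsilon$.

*No channel loses more.* Take a noncausal code on any channel, and reveal $S^n$ to the receiver. The inputs $X_{1i},X_{2i}$ are conditionally independent given $S^n$. Apply the usual multiple access converse, with $(i,S^{i-1},S_{i+1}^n)$ as the time-sharing variable. It shows that each pair in $\mathcal C_\infty$ is dominated by a convex combination of points

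$$\big(I(X_1;Y|S),\ I(X_2;Y|X_1,S)\big)$$

and of their analogues with the users exchanged, for laws $p(x_1|s)p(x_2|s)$.

Write $X_j=f_j(U_j,S)$ with $U_1,U_2,S$ independent. The displayed point equals $(I(U_1;Y|S),\,I(U_2;Y|U_1,S))$. By (10), $\mathcal C_0$ contains $(I(U_1;Y),\,I(U_2;Y|U_1))$. The distance between the two is

$$I(U_1;S|Y)+I(U_2;S|Y,U_1)\le H(S).$$

Since $\mathcal C_0$ is convex and closed under lowering rates, $D_\ell\le D_0\le H(S)$. ∎

The theorem also limits Gel'fand–Pinsker binning. Its $r$-letter sum-rate expression is

$$\Gamma_r=\frac1r\sup\big[I(U_1,U_2;Y^r)-I(U_1,U_2;S^r)\big],$$

where the supremum is over finite $U_1,U_2$ with law $p(u_1|s^r)p(u_2|s^r)$ and over inputs $x_j^r=f_j(u_j,s^r)$.

*Corollary 1:* For every state distribution, every $r$ and every $\epsilon>0$, some deterministic multiple access channel has $C_\infty^\Sigma\ge\Gamma_r+H(S)-\epsilon$.

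*Proof:* Let $n$ be a multiple of $r$ with $2\lambda_n/n\le\epsilon/2$. Product distributions show that $\Gamma_n\ge\Gamma_r$.

Given $U_1,U_2$ in the definition of $\Gamma_n$, use (1) to write $U_j=g_j(V_j,S^n)$ with $V_1,V_2,S^n$ independent. The pairs $(U_1,V_1)$ and $(U_2,V_2)$ are conditionally independent given $S^n$, so

$$\begin{aligned}
H(U_1,U_2|V_1,V_2)-I(U_1,U_2;S^n)&=I(V_1,V_2;S^n|U_1,U_2)\\
&\le I(V_1;S^n|U_1)+I(V_2;S^n|U_2)\le2\lambda_n .
\end{aligned}$$

By (2), and by (10) on blocks of length $n$, every channel has $C^\Sigma_{n-1}\ge\Gamma_r-\epsilon/2$. Now apply Theorem 3 with $\ell=n-1$ and accuracy $\epsilon/2$. ∎

## V. CONCLUDING REMARKS

For one user, the lookahead needed to approach the noncausal capacity can be bounded in terms of the state entropy and the desired accuracy alone. For physically degraded relay channels and for multiple access channels, no such bound exists. In the worst case, a fixed lookahead recovers none of the $H(S)$ bits that causality can cost.

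These are worst-case statements. On each fixed channel $D_\ell\to0$, because a noncausal code of length $n$ can serve as an inner code with lookahead $n-1$. Our examples use large input alphabets, and we do not know how small these can be.

For degraded broadcast channels we have not found the best coefficient of $H(S)$ at large state entropy, which lies between $1/100$ and $1/4$. Nor do our results give the causal capacity region of the general multiple access channel.
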